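# On Partition Functions and the Order of Attractive Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether hidden variables can reduce every attractive model to one whose factors have bounded order, and prove that they cannot. An explicit log-supermodular function of $n$ binary variables requires factors of order greater than $n/24-1$. This holds even in the limit, with any number of hidden variables and any number of ordered labels per variable. Hence the clone of log-supermodular functions is not finitely generated, which answers a question of Bulatov, Dyer, Goldberg, Jerrum and McQuillan. We also show that, over binary variables, the random-cluster weights of the ferromagnetic Potts model require unbounded order. Both proofs use random MAP perturbations to turn a statement about sums into a statement about maxima.

## 1. Introduction

Attractive models, in which variables prefer to agree, are used in image segmentation, statistical physics and combinatorial counting. Their potentials are supermodular, so a maximum a-posteriori (MAP) assignment can be found in polynomial time. Pairwise models can be solved by graph cuts, and higher-order terms are commonly handled by adding hidden variables that lower the order.

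The same device underlies reductions between partition functions, where the hidden variables are summed out. Bulatov et al. (2013) showed that log-supermodularity is the main dividing line for approximate counting with unary weights. They asked whether a finite set of functions generates all log-supermodular functions under products, summation and limits. Such a set would be a universal toolkit for attractive models. They proved that pairwise factors generate every ternary function but not every function of four variables, and left the general question open.

Our main result is that no finite set suffices, and that the order required grows linearly with the number of visible variables. This is optimal up to a constant factor, since a function of $n$ variables is itself a factor of order $n$. The obstruction also occurs in a standard model: no bounded order over binary variables represents the random-cluster weights on all graphs. Both statements hold for maximization as well as summation.

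The difficulty is that hidden variables contribute entropy, which can create interactions absent from the MAP problem of the same model. We handle it with the perturbation identity of Hazan & Jaakkola (2012). Their identity uses only unary perturbations, so it converts sums into maxima without changing the order of the model.

We first define the two ways of eliminating hidden variables and relate them. We then prove an inequality obeyed by all attractive models of order $k$, and exhibit a function that violates it. Last, we treat the random-cluster model.

## 2. Background

Each variable takes values in a finite set $\{0,\dots,d-1\}$, where $d$ may depend on the variable. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A real potential $\phi$ is *supermodular* if

$$\phi(w)+\phi(w')\le\phi(w\vee w')+\phi(w\wedge w'),$$

and *submodular* if $-\phi$ is supermodular. A function $F\ge 0$ is *log-supermodular* if $F(w)F(w')\le F(w\vee w')F(w\wedge w')$. Unary functions satisfy all these conditions with equality.

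An *attractive model of order $k$* is a product $\prod_\alpha F_\alpha(w_\alpha)$ of log-supermodular factors, each depending on at most $k$ variables. Split $w=(y,z)$ into visible and hidden variables. The *marginal* is the partition function with the visible variables fixed,

$$Z(y)=\sum_z\prod_\alpha F_\alpha(w_\alpha).$$

If the factors are positive, put $\Theta=\sum_\alpha\log F_\alpha$. The *log-marginal* and the *max-marginal* are then

$$\log\sum_z\exp\Theta(y,z)\qquad\text{and}\qquad\max_z\Theta(y,z).$$

Both are supermodular. For the first, this follows from the four functions theorem (Ahlswede & Daykin, 1978).

We call $F$ *$k$-representable* if it is a pointwise limit of marginals of attractive models of order $k$. The factors, the hidden variables and their numbers of labels may all change along the sequence. If every variable is binary, we call $F$ *$k$-representable over binary variables*. The first notion also covers continuous factors of hidden variables on compact intervals, by taking Riemann sums.

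The *clone* generated by a set of functions of binary variables consists of limits of marginals of products of these functions and equality constraints (Bulatov et al., 2013). Suppose finitely many log-supermodular functions, together with all unary functions, generated every log-supermodular function. Then for one fixed $k$, every such function would be $k$-representable over binary variables.

Factors with zeros need no separate treatment. If $F_\alpha$ is not identically zero, consider

$$\max_{w'}F_\alpha(w')\exp(-L\|w-w'\|_1).$$

This function of $w$ is positive and tends to $F_\alpha$ as $L\to\infty$. It is log-supermodular, because $-|a-b|$ is supermodular in $(a,b)$ and maximizing out variables preserves log-supermodularity. We therefore assume from now on that all factors are positive.

## 3. From Sums to Maxima

We use the following identity.

**Lemma 1** (Hazan & Jaakkola, 2012, Lemma 1). *Let $\psi$ be a real function on a finite set, and let $\gamma(z)$ be independent Gumbel variables with mean zero and unit scale. Then*

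$$\log\sum_z\exp\psi(z)=E_\gamma\max_z\{\psi(z)+\gamma(z)\}.$$

Let $\Phi$ be any family of real potentials. A *$\Phi$-model* is a sum of arbitrary unary potentials and nonnegative multiples of members of $\Phi$, applied to tuples of variables. For given visible variables $y$, let $\mathcal M_y(\Phi)$ be the closure of the set of max-marginals of $\Phi$-models. Applying Lemma 1 to one variable at a time, as in Theorem 1 of Hazan & Jaakkola (2012), has the following consequence.

**Theorem 1.** *The set $\mathcal M_y(\Phi)$ is the closed convex cone generated by the log-marginals of $\Phi$-models. In particular, log-marginals and max-marginals satisfy the same homogeneous linear inequalities.*

**Proof:** Scaling a model scales its max-marginal. Adding two models with disjoint hidden variables adds their max-marginals. Hence $\mathcal M_y(\Phi)$ is a closed convex cone.

Let $z_1$ be a single variable and let $\psi\in\mathcal M_{(y,z_1)}(\Phi)$. For each fixed unary function $\gamma$, the function

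$$y\mapsto\max_{z_1}\{\psi(y,z_1)+\gamma(z_1)\}$$

belongs to $\mathcal M_y(\Phi)$. This is immediate when $\psi$ is a max-marginal, and follows by continuity otherwise. Now take $\gamma$ as in Lemma 1, using the same perturbation for every $y$. A closed convex set in finite dimension contains the expectation of any integrable random vector supported on it. Thus

$$\log\sum_{z_1}\exp\psi(y,z_1)\in\mathcal M_y(\Phi).$$

Start with $\Theta\in\mathcal M_{(y,z)}(\Phi)$ and eliminate the hidden variables in turn. This shows that every log-marginal lies in $\mathcal M_y(\Phi)$.

Conversely, $\max_z\Theta=\lim_{\beta\to\infty}\beta^{-1}\log\sum_z\exp(\beta\Theta)$. $\square$

Write $\mathcal M_k$ for this cone when $\Phi$ consists of all supermodular potentials of at most $k$ variables. Write $\mathcal M_k^{\rm bin}$ when all variables are also required to be binary.

**Corollary 1.** *If a positive function $F$ is $k$-representable, then $\log F\in\mathcal M_k$. If it is $k$-representable over binary variables, then $\log F\in\mathcal M_k^{\rm bin}$.*

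It remains to study MAP problems.

## 4. Models of Bounded Order

We rewrite a MAP problem as the minimization of a sum of nonnegative local costs. We then combine optimal assignments for some visible configurations into a cheap assignment for another.

### 4.1. Nonnegative Local Costs

The two lemmas in this subsection are known, and we include their short proofs. For a random assignment $W$ and $\theta\in(0,1)$, define its *quantile assignment* $Q_\theta$ by

$$Q_\theta(v)=\max\{\ell:\ P[W_v\ge\ell]\ge\theta\}.$$

It depends only on the single-variable marginals of $W$, and it is nonincreasing in $\theta$.

**Lemma 2** (cf. Lorentz, 1953). *If $c$ is submodular, then $\int_0^1c(Q_\theta)\,d\theta\le E\,c(W)$.*

**Proof:** Consider the distributions with the same single-variable marginals as $W$ and with expected cost at most $E\,c(W)$. They form a compact set, so one of them maximizes $E(\sum_vw_v)^2$.

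Suppose its support contains incomparable points $w,w'$. Move a small equal mass from these points to $w\vee w'$ and $w\wedge w'$. This preserves the marginals, does not increase the cost, and strictly increases the maximized quantity, a contradiction.

The support is therefore a chain. The only distribution on a chain with the given marginals is that of $Q_\theta$ with $\theta$ uniform. $\square$

**Lemma 3** (cf. Werner, 2007). *Let $\Theta$ be a sum of supermodular potentials of order at most $k$. Then*

$$\max\Theta-\Theta(w)=\sum_\alpha c_\alpha(w_\alpha),$$

*where each $c_\alpha$ is nonnegative, submodular and of order at most $k$.*

**Proof:** Write $C=-\Theta=\sum_\alpha C_\alpha$. Consider the linear program that minimizes $\sum_\alpha E_{p_\alpha}C_\alpha$ over distributions $p_\alpha$ on the factors that agree with common single-variable distributions $p_v$.

Let $Q_\theta$ be the quantile assignment of the $p_v$. By Lemma 2 the objective is at least $\int_0^1C(Q_\theta)\,d\theta\ge\min C$. A point mass attains this value. By linear programming duality there are unary functions $\lambda_{\alpha,v}$ such that

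$$\sum_\alpha\min\Big(C_\alpha-\sum_{v\in\alpha}\lambda_{\alpha,v}\Big)+\sum_v\min\Big(\sum_{\alpha\ni v}\lambda_{\alpha,v}\Big)=\min C.$$

The functions in parentheses are submodular and sum to $C$. Subtract from each its minimum. $\square$

A nonnegative submodular function $c$ satisfies

$$c(w\vee w')\le c(w)+c(w'),\qquad c(w\wedge w')\le c(w)+c(w').\tag{1}$$

### 4.2. An Inequality for Models of Order $k$

Take $2m$ binary visible variables, and identify their assignments with pairs $(A,B)$ of subsets of $[m]=\{1,\dots,m\}$. The important feature of the next inequality is that the coefficient $12(k+1)$ does not depend on $m$.

**Theorem 2.** *Let $\psi\in\mathcal M_k$ and $f=\max\psi-\psi$. For a uniformly random subset $A\subseteq[m]$,*

$$f([m],\emptyset)\ \le\ \sum_{i=1}^m f(\{i\},[m]\setminus\{i\})+12(k+1)\,E_A f(A,A).\tag{2}$$

**Proof:** Both sides are continuous in $\psi$, so we may assume that $\psi$ is a max-marginal. By Lemma 3,

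$$f(y)=\min_z\sum_\alpha c_\alpha(y,z)$$

with nonnegative submodular costs of order at most $k$. Choose a minimizing full assignment $V^i$ for each visible configuration $(\{i\},[m]\setminus\{i\})$. Also choose one for each $(A,A)$, and let $W$ be this assignment when $A$ is uniform.

*The new assignment.* Let $Q_\eta$ be the quantile assignment of $W$. Let $Q^i_\theta$ be the quantile assignment of $W$ conditioned on $i\in A$. Draw $\eta$ uniformly from $(1/2,7/12)$ and $\theta$ uniformly from $(5/6,1)$, and set

$$U=Q_\eta\ \vee\ \bigvee_{i=1}^m\big(Q^i_\theta\wedge V^i\big).\tag{3}$$

Each visible coordinate of $W$ is a fair bit, so the visible part of $Q_\eta$ is $(\emptyset,\emptyset)$. The visible part of $Q^i_\theta$ is $(\{i\},\{i\})$, and that of $Q^i_\theta\wedge V^i$ is $(\{i\},\emptyset)$. Thus $U$ has visible part $([m],\emptyset)$, and

$$f([m],\emptyset)\le\sum_\alpha E\,c_\alpha(U).\tag{4}$$

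*Each variable needs at most one index.* Fix a variable $v$, visible or hidden. Put $\ell_v=Q_{7/12}(v)$, and let $H_v$ be the event $W_v>\ell_v$. By the definition of the quantile, $P[H_v]<7/12$.

Call $i$ *exceptional for $v$* if $P[H_v\mid i\in A]\ge5/6$. If two different indices $i,j$ were exceptional, then

$$P[H_v]\ \ge\ P[i\in A\text{ or }j\in A]-P[i\in A,\,H_v^c]-P[j\in A,\,H_v^c]\ \ge\ \frac34-\frac1{12}-\frac1{12}=\frac7{12}.$$

So at most one index is exceptional for $v$. For every other index $i$, the ranges of $\theta$ and $\eta$ give

$$Q^i_\theta(v)\le\ell_v\le Q_\eta(v).$$

The term of such an index can be omitted from (3) at the variable $v$.

*The cost of a factor.* Let $I_\alpha$ be the set of indices exceptional for some variable of $\alpha$. Then $|I_\alpha|\le k$, and $I_\alpha$ does not depend on $\eta$ or $\theta$. On the variables of $\alpha$, the join in (3) may be restricted to $I_\alpha$. By (1),

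$$c_\alpha(U)\le c_\alpha(Q_\eta)+\sum_{i\in I_\alpha}\big(c_\alpha(Q^i_\theta)+c_\alpha(V^i)\big).$$

The intervals for $\eta$ and $\theta$ have lengths $1/12$ and $1/6$. Lemma 2 and the nonnegativity of $c_\alpha$ therefore give

$$E\,c_\alpha(Q_\eta)\le12\,E\,c_\alpha(W),$$

$$E\,c_\alpha(Q^i_\theta)\le6\,E[c_\alpha(W)\mid i\in A]\le12\,E\,c_\alpha(W).$$

Consequently

$$E\,c_\alpha(U)\le12(k+1)\,E\,c_\alpha(W)+\sum_{i=1}^m c_\alpha(V^i).$$

Summing over $\alpha$ and using (4) proves (2). $\square$

### 4.3. A Linear Lower Bound on the Order

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, with $m\ge2$, and let $\mathbf 1$ be the all-ones vector. Define

$$r(A,B)=\dim\operatorname{span}\big(\{\mathbf 1-e_i:i\in A\}\cup\{e_j:j\in B\}\big)-|B|.$$

This is a rank function minus a sum of unary terms, so it is submodular.

**Theorem 3.** *For every $\beta>0$, the function $F=\exp(-\beta r)$ of $n=2m$ binary variables is positive and log-supermodular. If $k\le n/24-1$, then $\log F\notin\mathcal M_k$, and $F$ is not $k$-representable.*

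**Proof:** We have $r\ge0$ and $r(\emptyset,\emptyset)=0$. For $\psi=\log F$, the function $f$ of Theorem 2 is therefore $\beta r$. The terms of (2) are as follows.

- The matrix $\mathbf 1\mathbf 1^\top-I$ has eigenvalues $m-1$ and $-1$. Hence $r([m],\emptyset)=m$.
- Since $\mathbf 1-e_i=\sum_{j\ne i}e_j$, we have $r(\{i\},[m]\setminus\{i\})=0$.
- All vectors selected by $(A,A)$ lie in the span of $\mathbf 1$ and $\{e_i:i\in A\}$. Hence $r(A,A)\le1$. The value at $A=\emptyset$ is zero, so $E_A\,r(A,A)<1$.

If $\log F\in\mathcal M_k$, then (2) gives $m<12(k+1)$, that is, $k>n/24-1$. The last assertion follows from Corollary 1. $\square$

**Corollary 2.** *The clone of log-supermodular functions is not finitely generated, even when all unary functions are available. Likewise, no family of supermodular potentials of bounded order generates all supermodular potentials under nonnegative combinations, maximization and limits. In both settings, order $24(k+1)$ is strictly more expressive than order $k$.*

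The separation persists when a small error per variable is allowed.

**Corollary 3.** *Let $m=12(k+1)$, and let $\mu$ be the distribution proportional to $F$. There is a constant $c>0$ with the following property. For every $N$, each distribution $\nu$ on $\{0,1\}^{2mN}$ that is a marginal of an attractive model of order $k$ satisfies*

$$\mathrm{KL}(\mu^{\otimes N}\,\|\,\nu)\ge cN.$$

**Proof:** Let $c$ be the infimum of the divergence for $N=1$. It is positive by Theorem 3 and Pinsker's inequality. For general $N$ we may assume that $\nu$ has full support, since otherwise the divergence is infinite.

Fixing variables, and declaring visible variables hidden, both preserve the class of attractive models of order $k$. The conditional distribution of each block given the preceding blocks is therefore a marginal of such a model. The chain rule for relative entropy completes the proof. $\square$

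## 5. The Random-Cluster Model

For a graph $G$, a real $q>1$ and positive edge weights $\lambda_e$, the random-cluster weight of an edge set $y$ is

$$F_{G,q}(y)=q^{\kappa(y)}\prod_{e\in y}\lambda_e.$$

Here $\kappa(y)$ counts connected components, including isolated vertices. This function is log-supermodular. For integer $q$, its sum is the partition function of the ferromagnetic Potts model.

We show that these weights also need unbounded order. The first step removes the limit from the definition of $\mathcal M_k^{\rm bin}$, using a standard construction (cf. Cohen et al., 2006).

**Lemma 4.** *Every member of $\mathcal M_k^{\rm bin}$ is exactly the max-marginal of a binary attractive model of order $k$.*

**Proof:** Given a model with $n$ visible variables, choose a maximizer for each $y$. Each variable then defines a map $u:\{0,1\}^n\to\{0,1\}$. Merge variables that define the same map. This preserves supermodularity and does not raise the order. It also preserves the max-marginal, because the chosen maximizers remain available.

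We may thus use one fixed set of variables, indexed by all maps $u$, with the coordinate maps as the visible variables. We may also require that the assignment $w(y)=(u(y))_u$ be optimal for each $y$. This requirement and the supermodularity of the factors are finitely many linear inequalities in the factor tables. Under them, the max-marginal $y\mapsto\Theta(w(y))$ is linear in the tables. The set of max-marginals is therefore a linear image of a polyhedral cone, and is closed. $\square$

The second step compares the model with a directed graph, using the cut approximation of Devanur et al. (2013) on each factor.

**Lemma 5.** *Let $k\ge2$, $\psi\in\mathcal M_k^{\rm bin}$ and $f=\max\psi-\psi$. There is a directed network, whose nodes include the visible variables and two nodes $s,t$, such that*

$$f(y)\le g(y)\le k^2f(y).\tag{5}$$

*Here $g(y)$ is the minimum capacity of a cut from $\{s\}\cup\{i:y_i=1\}$ to $\{t\}\cup\{i:y_i=0\}$.*

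**Proof:** By Lemmas 4 and 3, $f(y)=\min_z\sum_\alpha c_\alpha(y,z)$ with nonnegative submodular costs. Set $w_s=1$ and $w_t=0$. For each $\alpha$, and for distinct $u\in\alpha\cup\{s\}$ and $v\in\alpha\cup\{t\}$, add an arc from $u$ to $v$ with capacity

$$c^{uv}_\alpha=\min\{c_\alpha(w):w_u=1,\ w_v=0\}.$$

Let $w^{uv}$ attain this minimum. Any assignment $w$ of $\alpha$ satisfies

$$w=\bigvee_{u:\,w_u=1}\ \bigwedge_{v:\,w_v=0}w^{uv}.$$

Both index sets are nonempty, because of $s$ and $t$. By (1), $c_\alpha(w)$ is at most the total capacity of the arcs of $\alpha$ cut by $w$. There are at most $(k+2)^2/4\le k^2$ such arcs, and each has capacity at most $c_\alpha(w)$. Sum over $\alpha$ and minimize over $z$. $\square$

**Theorem 4.** *For every $k\ge2$ there is an $N$ such that, for all $q>1$ and all positive edge weights, $\log F_{K_N,q}\notin\mathcal M_k^{\rm bin}$. Thus the random-cluster weight of the complete graph $K_N$ is not $k$-representable over binary variables.*

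**Proof:** Put $K=2k^2+1$. By Ramsey's theorem, choose $N$ so that every two-coloring of the five-element subsets of $[N]$ has a monochromatic set of size $4K+1$.

Let $T$ be the path with edges $\tau_p=\{p,p+1\}$, and call the remaining edges of $K_N$ *chords*. A chord $\{u,v\}$ with $u<v$ *spans* $\tau_p$ if $u\le p<v$. Define

$$f(y)=N-\kappa(y)-|y\cap T|.$$

This function is nonnegative and vanishes at $y=\emptyset$. Suppose $\log F_{K_N,q}\in\mathcal M_k^{\rm bin}$. Scaling and adding unary terms gives $-f\in\mathcal M_k^{\rm bin}$, so Lemma 5 provides a network satisfying (5).

For a set $A$ of chords and a set $B\subseteq T$, write $y(A,B)=A\cup(T\setminus B)$. We use two values of $f$.

- **(a)** If no chord in $A$ spans an edge in $B$, then $f(y(A,B))=0$. Each chord lies within a component of $T\setminus B$.
- **(b)** If $A,B$ are nonempty and every chord in $A$ spans every edge in $B$, then $f(y(A,B))=1$. Each chord joins the first component of $T\setminus B$ to the last.

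*Unit flows.* Say that one node *reaches* another if a directed path of positive-capacity arcs joins them, allowing a path of length zero. By (a) and (5), a chord can reach $\tau_p$ only if it spans $\tau_p$.

Let the chord $e$ span $\tau_p$. By (b), (5) and the max-flow min-cut theorem, there is a unit flow between the two sides specified by $y(\{e\},\{\tau_p\})$. Decompose it into paths. Applying (a) to $y(\emptyset,\{\tau_p\})$ shows that all these paths start at $e$. Applying (a) to $y(\{e\},\emptyset)$ shows that they all end at $\tau_p$. Fix one such flow and decomposition for each pair $(e,\tau_p)$.

*Intervals along a path.* For a node $x$ reached by some chord, let $L(x)$ be the largest left endpoint of a chord reaching $x$. Let $R(x)$ be the smallest right endpoint of such a chord. Along a path of positive-capacity arcs, $L$ is nondecreasing and $R$ is nonincreasing. On a path from the chord $\{u,v\}$ to $\tau_p$, every node satisfies

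$$u\le L(x)\le p<R(x)\le v,\tag{6}$$

because every chord that reaches $x$ also reaches $\tau_p$.

*The coloring.* Fix $u<b<p<a<v$, and consider a path in the flow from $\{u,v\}$ to $\tau_p$. It has at least one of the following types.

- **Type I:** every node satisfies $L(x)>b$ or $R(x)>a$.
- **Type II:** every node satisfies $L(x)\le b$ or $R(x)\le a$.

Indeed, if type I fails, some node has both $L\le b$ and $R\le a$. All earlier nodes then have $L\le b$, and all later nodes have $R\le a$.

Color $\{u,b,p,a,v\}$ by a type that carries at least half of the flow. Take a monochromatic set of size $4K+1$.

*Color I.* Name its elements

$$u<b_1<p_1<\dots<b_K<p_K<a_1<v_1<\dots<a_K<v_K.$$

For each $j$, keep the type I paths of the tuple $(u,b_j,p_j,a_j,v_j)$. Let $i<j$. By (6), nodes of the $i$-th flow satisfy $L\le p_i<b_j$ and $R\le v_i<a_j$. They cannot lie on a kept path of the $j$-th flow.

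*Color II.* Name its elements

$$u_1<b_1<\dots<u_K<b_K<p_1<a_1<\dots<p_K<a_K<v.$$

For each $j$, keep the type II paths of the tuple $(u_j,b_j,p_j,a_j,v)$. Let $i<j$. By (6), nodes of the $j$-th flow satisfy $L\ge u_j>b_i$ and $R>p_j>a_i$. They cannot lie on a kept path of the $i$-th flow.

In either case we obtain $K$ flows on disjoint sets of nodes, each of value at least $1/2$. Let $A$ be the set of their starting chords and $B=\{\tau_{p_1},\dots,\tau_{p_K}\}$. The sum of the flows is feasible, so

$$g(y(A,B))\ge K/2>k^2.$$

But every chord in $A$ spans every edge in $B$. By (b) and (5), $g(y(A,B))\le k^2$, a contradiction. The statement about representability follows from Corollary 1. $\square$

Fixing an edge to be present or absent contracts or deletes it. Theorem 4 therefore extends to every graph with a $K_N$ minor, including all sufficiently large boxes in $\mathbb Z^3$.

## 8. Related Work

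For maximization, ternary supermodular potentials reduce to pairwise ones (Billionnet & Minoux, 1985; Kolmogorov & Zabih, 2004). Živný, Cohen & Jeavons (2009) showed that this fails for four variables. They used a multimorphism, an operation that recombines assignments without increasing their total cost. Our construction (3) is in the same spirit, but it applies to every order and allows a loss proportional to that order. We know of no earlier result that excludes every bounded order.

For summation, Bulatov et al. (2013) obtained the separation at four variables by Fourier analysis and posed the finite generation question answered in Corollary 2. Chen et al. (2015) extended their complexity classification to larger domains. Pairwise attractive models with arbitrary local fields are equivalent in approximation complexity to #BIS, the problem of counting independent sets in bipartite graphs (Goldberg & Jerrum, 2007). The ferromagnetic Potts model with at least three states is #BIS-hard (Goldberg & Jerrum, 2012). Theorem 4 excludes a converse reduction that represents the random-cluster weights as marginals of pairwise attractive models.

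Theorem 1 is a direct consequence of the alternating expectation and maximization formula of Hazan & Jaakkola (2012), who used that formula to derive computable bounds. Its exponential size is harmless in a proof of non-representability. Liu & Yin (2026) combine an equivalent formula with the Lovász extension to approximate log-supermodular partition functions in time $\exp(\widetilde O(n^{1/3}))$. They list the reduction of general log-supermodular counting to #BIS as open.

Lemmas 2–5 adapt known tools: comonotone rearrangement, tightness of the basic linear programming relaxation, merging variables with equal optimal labels, and approximation by directed cuts. The vector configuration in Section 4.3 is known in matroid theory as a spike. Our contributions are inequality (2) and the lower bounds in Theorems 3 and 4.

## 8. Discussion

Random MAP perturbations show that log-partition functions inherit every homogeneous linear inequality satisfied by the MAP values of their family. We used this to determine, up to a constant factor, how far hidden variables can lower the order of an attractive model. In the worst case the order remains linear in the number of visible variables, however many hidden variables and labels are used.

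These results concern representation and do not prove computational hardness. For example, Theorem 4 includes $q=2$, where the partition function can be approximated in polynomial time (Jerrum & Sinclair, 1993). We do not decide whether #BIS has a fully polynomial approximation scheme. Nor do we decide whether all log-supermodular counting reduces to it. Our theorems show that such a reduction cannot work by representing each function with attractive gadgets.

Two structural questions remain. The first is whether every increase of the order beyond three adds expressive power. The second is whether Theorem 4, like Theorem 3, holds when the hidden variables have arbitrarily many ordered labels.
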